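# Exponential Amplification of Solver Residuals and Divergence of the Implicit Euler Scheme for a Parabolic PDE with Stop Hysteresis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Cao proved that a smoothing Newton method solves each implicit Euler step, globally and with a locally quadratic rate, for a broad class of parabolic equations with hysteresis. We ask how much of this guarantee extends to a whole simulation. We study their finite element scheme in one dimension, with $K$ steps and $h=\tau=1/K$. Our example is the stop operator with an arbitrary weight $\kappa>0$, which satisfies all their structural assumptions. For large dyadic $K$ we construct source terms, convergent in $C^\infty$, for which a residual of at most $e^{-\gamma K}$ in the first step changes the solution by an amount independent of $K$. Conversely, an exponentially small tolerance suffices for every piecewise monotone operator that is Lipschitz in the maximum norm. For the stop, the critical rate is $\gamma=\exp(-\Theta(1/\kappa))$ as $\kappa\to0$. For every $\kappa>0$ we also construct fixed $C^\infty$ data for which the exactly solved scheme does not converge, even in $L^1$.

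**Keywords:** Hysteresis, Stop operator, Inexact nonlinear solvers, Implicit Euler method, Lower bounds

**MSC Classification:** 47J40, 65H10, 65M12, 65M60

## 1 Introduction

The response of many materials depends on the past values of an applied field but not on the speed at which they were traversed. Such laws are described by hysteresis operators [1, 12]. In eddy-current and porous-media models they are coupled to diffusion, which leads to
$$\partial_t\big(u+\mathcal F[u]\big)-\Delta u=f.\tag{1.1}$$

The usual discretization combines the implicit Euler method with linear finite elements, and its analysis goes back to Verdi and Visintin [10, 11]. Compactness arguments give convergent subsequences, and the whole family converges when the limit is unique. Hilpert's inequality [6] gives uniqueness for plays and for Preisach operators with nonnegative density. Error estimates are known for accretive evolutions [8], and Xu and Cao [14] recently obtained the order $O(h+\tau)$ for Prandtl–Ishlinskii operators of play type. In both settings the time step is nonexpansive.

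Another line of work concerns the nonlinear system solved at each step. Egger and Engertsberger [4] give a globally convergent semismooth Newton method for an energy-based magnetic model. Xu and Cao [13] treat every scalar operator that is piecewise monotone, piecewise Lipschitz and piecewise $C^2$. They show that each step is strongly monotone and that a smoothing Newton method converges globally and locally Q-quadratically. In their simulations, the solver starts from the previous time level and stops at a fixed residual tolerance.

That theorem concerns a single step. The computed solution is then stored in the hysteresis memory and determines the next nonlinearity. Two questions therefore remain. How small must the residuals be for the computed trajectory to follow the exact discrete one? Does the exact discrete trajectory converge under refinement?

We obtain three results, all on the unit space-time square with $h=\tau=1/K$.

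First, let $\mathcal F$ be piecewise monotone and $\lambda$-Lipschitz in the maximum norm. Then residuals grow at most exponentially in $K$. For small $\lambda$, the growth rate per step is at most $e^{-c/\lambda}$ (Theorem 3.1).

Second, let $\mathcal F$ be the stop operator with any weight $\kappa>0$. Each nodal nonlinearity then has only three affine pieces. Nevertheless, there are fixed $C^\infty$ data for which the exact discrete solutions on successive fine dyadic grids stay a fixed distance apart in $L^1$ (Theorem 4.4). Non-uniqueness for (1.1) would not by itself imply this, since a deterministic scheme might always select the same solution.

Third, the stop shows that the exponential growth is real. For large dyadic $K$, there are sources $f_K$, convergent in $C^\infty$, for which the initial guess at the first step has residual at most $e^{-\gamma K}$. Accepting this guess and solving every later step exactly produces an error bounded away from zero (Theorem 5.3). One can take $\gamma\ge e^{-C/\kappa}$ for $\kappa\le1$, which matches the upper bound for small $\kappa$ up to the constant $C$. In the worst case, the number of correct digits per solve must thus grow linearly with the number of time steps.

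Both constructions release heat along a parabolic Cantor set, so that every scale adds a comparable amount to the temperature. This device is modeled on Garnett's example [5] and its caloric analogue [7]. The idea of letting a limit depend on the parity of the number of resolved stages appears in non-selection results for transport equations [2, 3].

Section 2 introduces the scheme and its heat potentials, and Section 3 proves the upper bounds. Section 4 constructs the divergent example, Section 5 proves the lower bound for tolerances, and Section 6 concludes. The linear estimates are proved in Appendix A.

## 2 Inexact Time Stepping with Hysteresis

### 2.1 Structural Assumptions and the Stop Operator

Let $\mathcal F$ be a causal, rate-independent operator on $C[0,1]$ with fixed initial memory, applied pointwise in space. For a piecewise linear input with successive values $u^0,\dots,u^{k-1},s$, the final output is a function of $s$, called a *level function*. The assumptions of [13] make the level functions nondecreasing, Lipschitz and piecewise $C^2$. Our upper bounds use the following condition.

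**Assumption 2.1.** The level functions are nondecreasing, and there is $\lambda>0$ such that, for all inputs $u,\tilde u$ and all $t$,
$$|\mathcal F[\tilde u](t)-\mathcal F[u](t)|\le\lambda\max_{s\le t}|\tilde u(s)-u(s)|.$$

The play with threshold $1$ and virgin initial state has the successive outputs
$$m^k=\max\{u^k-1,\ \min\{u^k+1,\ m^{k-1}\}\},\qquad m^{-1}=0.\tag{2.1}$$
The *stop* is $\mathcal S[u]=u-m$. The level functions of $\kappa\mathcal S$ are
$$s\mapsto\kappa\max\{-1,\ \min\{1,\ s-m^{k-1}\}\}.$$
Hence $\kappa\mathcal S$ satisfies Assumptions 2.1, 2.2 and 3.1 of [13]. The recursion (2.1) is nonexpansive in the maximum norm, so $\kappa\mathcal S$ also satisfies our Assumption 2.1 with $\lambda=2\kappa$.

### 2.2 The Fully Discrete Scheme

We consider (1.1) for $x,t\in(0,1)$ with homogeneous Dirichlet conditions. Let $K\ge2$, $h=\tau=1/K$, $x_i=ih$ and $t_k=k\tau$. Grid functions vanish at $x=0$ and $x=1$. We write $\|\cdot\|$ for the maximum norm, $\Delta_h$ for the second difference quotient, $\delta u^k=u^k-u^{k-1}$, and $s^\pm=\max\{\pm s,0\}$.

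The scheme of [13, Problem 2.4] uses the consistent mass matrix for $u$ and nodal quadrature for $w=\mathcal F[u]$. After multiplication by $\tau/h$, and with a solver residual $r^k$ included, it reads
$$\Big(I+\frac{h^2}6\Delta_h\Big)\delta u^k+\delta w^k-\tau\Delta_hu^k=\Pi^kf+r^k.\tag{2.2}$$
Here $\psi_i$ is the hat function at $x_i$, and
$$(\Pi^kf)(x_i)=\frac1h\int_{t_{k-1}}^{t_k}\int_0^1f\psi_i\,dx\,dt.$$
The initial datum is interpolated at the nodes.

**Definition 2.1.** A solution of (2.2) with $\|r^k\|\le\eta$ for all $k$ is an *$\eta$-run*. For $\eta=0$ it is the *exact run*.

The exact run exists and is unique because each step is continuous and strongly monotone. In integral norms, we identify a run with its piecewise bilinear interpolant. The residual vector of [13] is $hr^k$. Its Euclidean norm lies between $h\|r^k\|$ and $\|r^k\|$, so the choice of norm does not affect exponential rates.

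For $b\ge1$, put
$$\mathsf M=bI+\frac{h^2}6\Delta_h,\qquad \mathsf A=\mathsf M-\tau\Delta_h,\qquad R=\mathsf A^{-1}\mathsf M.$$
For $\mathcal F=\kappa\mathcal S$ and $b=1+\kappa$, the scheme becomes
$$\mathsf Au^k-\mathsf Mu^{k-1}=\Pi^kf+\kappa\,\delta m^k+r^k.\tag{2.3}$$
An increase of the memory $m$ thus acts as a heat source.

### 2.3 Discrete Heat Potentials

The matrix $\mathsf M$ is symmetric with stencil $(\frac16,b-\frac13,\frac16)$, and $\mathsf A=bI-(\tau-h^2/6)\Delta_h$ is an M-matrix. Therefore $\mathsf A^{-1}$ and $R$ have nonnegative entries, and
$$\|\mathsf M\|\le b,\qquad\|\mathsf A^{-1}\|\le1/b,\qquad\|R\|\le1.\tag{2.4}$$
Write the entries of $R^k\mathsf A^{-1}$ as $hG^k(x,y)$, and let $Q=[\frac14,\frac34]$.

**Lemma 2.1.** *Let $1\le b\le\bar b$. There are constants $c_0,t_*>0$ and $C_0,C_1,k_*\ge1$, depending only on $\bar b$, such that for $1\le k\le K$:*

(a) *$G^k(x,y)\le C_0t_k^{-1/2}$ for all nodes $x,y$.*

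(b) *$G^k(x,y)\ge c_0t_k^{-1/2}$ if $x,y\in Q$, $|x-y|\le5t_k^{1/2}$, $k\ge k_*$ and $t_k\le t_*$.*

(c) *$\|R^k-R^{k-1}\|\le C_1/k$.*

*Proof.* Estimates of this type are classical [9]. Appendix A gives a direct proof. ∎

Except in Section 3, we take $b=1+\kappa$ and $\bar b=\max\{2,b\}$. The constants are then absolute for $\kappa\le1$. Set
$$\theta=c_0\kappa/4.$$
A *source* is a sequence $\mu=(\mu^k)$ of grid functions. Its potential and its mass on a space-time set $E$ are
$$(\mathcal G\mu)^k=\kappa\sum_{l\le k}R^{k-l}\mathsf A^{-1}\mu^l,\qquad|\mu|(E)=h\sum_{(x,t_l)\in E}|\mu^l(x)|.$$
If $\mu$ vanishes after time $t_k-s$, where $s>0$, then Lemma 2.1(a) gives
$$\|(\mathcal G\mu)^k\|\le\kappa C_0s^{-1/2}\,|\mu|([0,1]^2).\tag{2.5}$$

**Definition 2.2.** Let $B=[x_B,x_B+L)\subset Q$, $n\ge1$ and $\ell=2^{-n}L$. The *schedule of depth $n$ on $B$ starting at time $T$* consists of the cells and time windows
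$$X_\omega=x_B+\ell\sum_{i=1}^n\omega_i2^{i-1}+[0,\ell),\qquad I_\omega=T+3\ell^2\sum_{i=1}^n\omega_i4^i+[0,\ell^2],$$
indexed by $\omega\in\{0,1\}^n$, together with the final window $I_*=[T+5L^2,T+6L^2]$.

The windows $I_\omega$ are disjoint and lie in $[T,T+4L^2)$. We write $|\omega|=\sum_i\omega_i$ and $\bar\omega_i=1-\omega_i$.

**Lemma 2.2.** *Assume that $k_*\tau\le\ell^2$ and $6L^2\le t_*$. Let $\mu\ge0$ and $\sigma>0$.*

(a) *If $|\mu|(X_\omega\times I_\omega)\ge\sigma\ell$ for all $\omega$, then $\mathcal G\mu\ge\theta\sigma|\omega|$ on $X_\omega\times I_\omega$. Likewise, if $|\mu|(X_\omega\times I_{\bar\omega})\ge\sigma\ell$ for all $\omega$, then $\mathcal G\mu\ge\theta\sigma|\bar\omega|$ on $X_\omega\times I_{\bar\omega}$.*

(b) *If $|\mu|(B\times[T,T+4L^2])\ge\sigma L$, then $\mathcal G\mu\ge\theta\sigma$ during $I_*$ at every node of $Q$ that is within distance $5L$ of all points of $B$.*

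*Proof.* Fix $i$ with $\omega_i=1$. Consider the $2^{i-1}$ indices $\omega'$ that have $\omega'_i=0$ and agree with $\omega$ in all higher digits. For $(x,t)\in X_\omega\times I_\omega$ and $(x',t')\in X_{\omega'}\times I_{\omega'}$,
$$|x-x'|\le2^i\ell,\qquad|t-t'-3\cdot4^i\ell^2|\le(4^i-3)\ell^2.$$
By Lemma 2.1(b), the kernel between these points is at least $c_0/(2^{i+1}\ell)$. These indices carry mass at least $2^{i-1}\sigma\ell$, so they contribute at least $\theta\sigma$ to the potential. The index sets for different $i$ are disjoint, which proves the first claim of (a). The second follows by interchanging the digits $0$ and $1$.

In (b), the elapsed time lies in $[L^2,6L^2]$, so the kernel is at least $c_0/(4L)$. ∎

## 3 Upper Bounds for the Propagation of Residuals

**Theorem 3.1 (Sufficient tolerances).** *Let Assumption 2.1 hold. Let $u$ be the exact run and $\tilde u$ an $\eta$-run with the same data. Then*
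$$\max_k\|\tilde u^k-u^k\|\le K\eta\,(1+2\lambda)^K.\tag{3.1}$$
*Moreover, there are absolute constants $c_1,\lambda_0>0$ such that, for $\lambda\le\lambda_0$,*
$$\max_k\|\tilde u^k-u^k\|\le2K\eta\,\exp\big(Ke^{-c_1/\lambda}\big).\tag{3.2}$$

*Proof.* Take $b=1$, $v=\tilde u-u$ and $z=\tilde w-w$. Then $v^0=z^0=0$ and
$$\mathsf Av^k=\mathsf Mv^{k-1}-\delta z^k+r^k.\tag{3.3}$$
Let $V_k=\max_{l\le k}\|v^l\|$, so that $\|z^k\|\le\lambda V_k$.

At step $k$, the level functions of the two histories differ by at most $\lambda V_{k-1}$. Since they are nondecreasing, $z^k=Dv^k+e$ with a nonnegative diagonal matrix $D$ and $\|e\|\le\lambda V_{k-1}$. Diagonal dominance gives $\|(\mathsf A+D)^{-1}\|\le1$. Hence $V_k\le(1+2\lambda)V_{k-1}+\eta$, which proves (3.1).

For (3.2), solve (3.3) and sum by parts:
$$v^k=\mathsf A^{-1}\Big(\sum_{l=1}^kR^{k-l}r^l-z^k-\sum_{j=1}^{k-1}(R^j-R^{j-1})z^{k-j}\Big).$$
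Let $0<\gamma\le1$ and $V=\max_ke^{-\gamma k}\|v^k\|$. Then $\|z^l\|\le\lambda Ve^{\gamma l}$. By Lemma 2.1(c),
$$V\le K\eta+\lambda V\Big(1+C_1\sum_{j\ge1}\frac{e^{-\gamma j}}j\Big)\le K\eta+\lambda V\Big(1+C_1\log\frac2\gamma\Big).$$
Choose $c_1=1/(4C_1)$, $\lambda_0=1/(4+4C_1)$ and $\gamma=e^{-c_1/\lambda}$. The last term is then at most $V/2$, and (3.2) follows. ∎

**Remark 3.1.** If the stop is replaced by the play, residuals merely add up, as expected from [14]. Indeed, the difference $p=\tilde m-m$ of two solutions of (2.1) satisfies
$$\delta p^k\,(v^k-p^k)\ge0\quad\text{at every node}.\tag{3.4}$$
For the play, $z=\kappa p$. Testing (3.3) with $v^k$ shows that $(\|v^k\|_{L^2}^2+\kappa h\sum_x|p^k(x)|^2)^{1/2}$ grows by at most $\sqrt3\,\eta$ per step. Both the play and the stop have level functions with three affine pieces and slopes $0$ and $\kappa$. The abstract one-step formulation of [13] does not distinguish between them.

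## 4 Divergence of the Exactly Solved Scheme

From now on, $\mathcal F=\kappa\mathcal S$ with fixed $\kappa>0$. We construct infinitely many stages that accumulate at $t=\frac12$ from the right. A stage that finds its memory untouched releases heat. This heat raises the memory used by the next stage and thereby blocks it. A blocked stage releases no heat, so the stages alternate. The grid decides which stage comes first.

### 4.1 Construction of the Source Term

Set
$$n=\lceil90/\theta^2\rceil,\qquad\Lambda=2(1+8\kappa)^{2^n+1}.$$
For $j\ge j_0$, define
$$a_j=2^{-j},\qquad L_j=j^{-2},\qquad T_j=\tfrac12+\tfrac1j,\qquad\tau_j=2^{-\lceil\sqrt j\rceil},\qquad B_j=\tfrac12+\tfrac3j+[0,L_j).$$
Let $B_j^*$ be the open interval concentric with $B_j$ and twice as long.

Constants $C$ may depend on $\kappa$ and on the fixed profiles below, but not on $j$, $j_0$ or $K$. The integer $j_0$ is fixed and large. The finitely many conditions imposed on it all follow from $1/j\to0$ and $j^4\tau_j\to0$. In particular, we require for $j\ge j_0$:

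- The intervals $B_j^*$ are disjoint subsets of $Q$, and all points of $B_j$ are within distance $5L_{j+1}$ of all points of $B_{j+1}$.
- With $\ell_j=2^{-n}L_j$, we have $10k_*\tau_j\le\ell_j^2$ and $6L_j^2\le t_*$.
- We have $6L_j^2+\tau_j\le j^{-2}/2$ and $(\Lambda+1)a_j\le\frac12$.

For $j>j_0$, *stage $j$* is the time interval $(T_j,T_{j-1}]$. Thus stage $j$ is followed by stage $j-1$. It uses the schedule of depth $n$ on $B_j$ starting at $T_j$.

Let $\alpha(t)=2^{-1/(t-1/2)}$ for $t>\frac12$, and let $\alpha(t)=0$ otherwise. Then $a_j\le\alpha\le2a_j$ in stage $j$. Fix a smooth convex function $\beta$ with
$$\beta=0\text{ on }(-\infty,0],\qquad\beta(1)=1,\qquad0\le\beta'\le2.$$
Convexity gives $\beta(s)\le s$ on $[0,1]$. Fix also $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, nondecreasing on $(-1,0]$ and nonincreasing on $[0,1)$.

A *pulse* of stage $j$ with center $s$, profile $\varphi$ and top value $q\in\{a_j,-a_j\}$ is the nonnegative function
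$$\big(\Lambda\alpha(t)+q\big)\,\beta\Big(\chi\Big(\frac{t-s}{\tau_j}\Big)+\varphi(x)-1\Big).$$
We place one pulse in each window of the schedule. Its center $s$ is an **odd multiple of $\tau_j$** such that $[s-\tau_j,s+\tau_j]$ lies in the window. The profiles are rescaled copies of one smooth function with values in $[0,1]$:

- In $I_\omega$, the top value is $a_j$. The profile is supported in $X_\omega$ and equals $1$ on the middle half of $X_\omega$.
- In $I_*$, the top value is $-a_j$. The profile is supported in $B_{j-1}^*$ and equals $1$ on $B_{j-1}$.

Let $g$ be $-\Lambda\alpha$ plus the sum of all pulses. At the center of a pulse, $g=q$ wherever $\varphi=1$. In stage $j$, each derivative of $g$ of order $l$ is $O(a_j(j^2/\tau_j)^l)$, which tends to zero as $j\to\infty$. Hence $g\in C^\infty([0,1]^2)$.

Choose $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $Q$. The data are
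$$u^0=\zeta,\qquad f=bU_t-U_{xx},\qquad\text{where }U=\zeta(1+g).\tag{4.1}$$
For $t\le T_{j_0}$ we have $g\ge-\frac12$. Therefore
$$0\le U\le1+g,\qquad U=1+g\text{ on }Q,\qquad\delta U^k\le(\delta g^k)^+.\tag{4.2}$$

### 4.2 Consistency and the First Visible Stage

In the rest of Sections 4 and 5,
$$K=2^\nu,\qquad J=\nu^2>j_0,\qquad k_0=\lfloor T_J/\tau\rfloor.$$
If $j\le J$, then $\tau_j$ is a multiple of $\tau$, so the pulse centers of stage $j$ are grid times. If $j>J$, then all grid times are even multiples of $\tau_j$, so the pulses of stage $j$ vanish at every grid time.

Set $y=u-U$. An exact step with source term $f$ reads
$$\mathsf Ay^k-\mathsf My^{k-1}=\kappa\,\delta m^k+\rho^k,\qquad\rho^k=\Pi^kf-\mathsf AU^k+\mathsf MU^{k-1}.\tag{4.3}$$

**Lemma 4.1.** *For every $j>j_0$,*
$$\sum_{t_k\le T_{j-1}}\|\rho^k\|\le a_j/16.\tag{4.4}$$
*The exact run for (4.1) satisfies $m^{k_0}=0$ and $\|y^{k_0}\|\le a_J/16$.*

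*Proof.* Let $(P\phi)(x_i)=h^{-1}\int\phi\psi_i$. Then $P\phi''=\Delta_h\phi$ and $\|P\phi-\phi\|\le h^2\|\phi''\|$. Consequently,
$$\rho^k=(bP-\mathsf M)\delta U^k+\int_{t_{k-1}}^{t_k}\Delta_h\big(U(t_k)-U(t)\big)\,dt,\tag{4.5}$$
and $\|\rho^k\|\le C\tau\int_{t_{k-1}}^{t_k}\|U_{xxt}\|\,dt$. The integral of $\|U_{xxt}\|$ over stage $i$ is at most $Ci^4a_i$. For $j\le J$, the sum in (4.4) is therefore at most $C\tau j^4a_j\le C\tau_jj^4a_j$.

For $j>J$, split $U$ into $\zeta(1-\Lambda\alpha)$ and the pulses. The first part contributes at most $C\tau a_j$. A pulse of stage $i\ge j$ vanishes at all grid times, so by (4.5) it contributes at most $C\tau_ii^4a_i$. The sum is thus at most $C(\tau+\tau_jj^4)a_j$. Since $\tau\le\tau_{j_0}$, both cases give (4.4) for large $j_0$.

Now solve (4.3) with $m=0$ and $y^0=0$ up to step $k_0$. We have $\rho^k=0$ for $t_k\le\frac12$. By (2.4) and (4.4), $\|y^k\|\le\alpha(t_k)/16$. Since $g^k=-\Lambda\alpha(t_k)$ at these steps, (4.2) gives $|u^k|\le1$. Thus $m=0$ satisfies (2.1), and this solution is the exact run. ∎

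### 4.3 Alternation and Divergence

We temporarily replace (2.1) by
$$m^k=\max\{m^{k-1},u^k-1\}.\tag{4.6}$$
Each step is still strongly monotone and hence uniquely solvable. The two recursions agree as long as $u^k\ge-\frac12$ and $m^{k-1}\le\frac12$, which we check at the end.

**Lemma 4.2.** *Let $j_0<j\le J$, and let (4.3) and (4.6) hold during stage $j$. Suppose that $y\le a_j$ and $m\ge(u-1)^+$ at the last step before the stage. Then $y\le\Lambda a_j$ throughout the stage. Moreover, $m$ changes only where a pulse is nonzero, and each new value of $m$ is at most $(\Lambda+1)a_j$.*

*Proof.* Let $Y=a_j$ at the last step before the stage, and let $Y^k=\max\{Y^{k-1},\max_xy^k(x)\}$ afterwards. Suppose that $Y^k=y^k(x)>Y^{k-1}$. The stencils of $\mathsf A$ and $\mathsf M$ give
$$(\mathsf Ay^k)(x)\ge(1+\kappa)Y^k,\qquad(\mathsf My^{k-1})(x)\le\kappa y^{k-1}(x)+Y^{k-1}.$$
Hence
$$Y^k-Y^{k-1}\le\|\rho^k\|+\kappa(\delta m^k-\delta y^k)(x).$$
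If $\delta m^k(x)=0$, the last term is negative. Otherwise $m^k=u^k-1$ and $m^{k-1}\ge(u^{k-1}-1)^+$ at $x$. By (4.2), at this node,
$$\delta m^k-\delta y^k\le\min\{(\delta g^k)^+,\ g^k+Y^{k-1}\}.$$

If $t_k$ lies in no pulse interval $(s-\tau_j,s+\tau_j)$, then $\delta g^k\le0$. On a pulse interval and at its endpoints, put
$$\Gamma^k=-\Lambda a_j+(\Lambda+1)a_j\,\chi\big((t_k-s)/\tau_j\big)\le a_j.$$
There $g=-\Lambda\alpha(1-\beta)+q\beta$. The properties of $\alpha$ and $\beta$ give
$$g^k\le\Gamma^k,\qquad\delta g^k\le\big(\Lambda\alpha(t_k)+q\big)\delta\beta^k\le4(\delta\Gamma^k)^+.$$
Therefore $Y^k\le Y^{k-1}+\|\rho^k\|+\kappa E^k$ at every step. Here $E^k=0$ outside the pulse intervals, and inside them
$$E^k=\big(\min\{4\delta\Gamma^k,\ \Gamma^k+Y^{k-1}\}\big)^+.$$

Let $k_1$ be the first step of a pulse with $E^{k_1}>0$, if there is one. Since $\Gamma$ first rises and then falls, the sum of $E^k$ over this pulse is at most
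$$(\Gamma^{k_1}+Y^{k_1-1})+4(a_j-\Gamma^{k_1})\le4(a_j+Y^{k_1-1})\le8Y^{k_1-1}.$$
Let $Z^k$ be $Y^k$ plus the sum of $\|\rho^l\|$ over the remaining steps $l>k$ of the stage. Initially $Z\le2a_j$. It does not increase when $E^k=0$, and each of the $2^n+1$ pulses multiplies it by at most $1+8\kappa$. Thus $y\le\Lambda a_j$.

It follows that $u-1\le g+\Lambda a_j$. The right-hand side is nonpositive outside the pulses and at most $(\Lambda+1)a_j$ everywhere. This proves the remaining claims. ∎

Call stage $j$ *active* if $m=0$ on $B_j$ at the last step before it. Call it *blocked* if $m\ge2a_j$ on $B_j$ at that step.

**Proposition 4.3 (Alternation).** *Consider a run whose steps after $k_0$ are exact with source term $f$. Suppose that*
$$\|y^{k_0}\|\le a_J/16,\qquad0\le m^{k_0}\le\tfrac12,\qquad m^{k_0}=0\text{ on }B_j\text{ for }j_0\le j<J,$$
*and that stage $J$ is active or blocked. Then the stages $J,J-1,\dots,j_0+1$ are alternately active and blocked. In an active stage $j$, we have $y\ge5a_j$ on $B_{j-1}\times I_*$. In a blocked stage $j$, we have $|y|\le a_j/4$ everywhere.*

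*Proof.* Continue the run from $k_0$ using (4.6). Write $y=e+\mathcal G\mu$, where $\mu^k=\delta m^k\ge0$ for $k>k_0$ and $\mu^k=0$ otherwise. By (2.4) and (4.4), $|e|\le a_j/8$ up to the end of stage $j$.

We argue by downward induction on $j$. The hypothesis includes the statement that, in every completed stage $i$, the source $\mu$ is confined to the pulses and has mass at most $5(\Lambda+1)a_iL_i$.

Consider stage $j$ and the last step before it. At these times, at least $i^{-2}/2$ has elapsed since the pulses of any completed stage $i>j$. By (2.5), the completed stages contribute at most
$$C\sum_{i>j}a_i/i\le a_j/8$$
to $y$, provided $j_0$ is large. Thus, apart from the potential generated in stage $j$ itself, $y$ lies in $[-a_j/8,a_j/4]$. Also, $m=0$ on $B_{j-1}$ when the stage begins, because no earlier pulse meets $B_{j-1}$.

*Blocked stage.* Try $\mu=0$ throughout the stage. Then $u-1\le g+a_j/4$. We have $g\le a_j$ on $B_j$ and $g\le-a_j$ elsewhere, so $u-1\le m$ and (4.6) holds. By uniqueness, this is the solution. Hence $|y|\le a_j/4$, and $m$ remains zero on $B_{j-1}$. The next stage is active.

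*Active stage.* By Lemma 4.2, $\mu$ is confined to the pulses, and its mass in this stage is at most
$$(\Lambda+1)a_j(L_j+2L_{j-1}+2h)\le5(\Lambda+1)a_jL_j.$$
At the center of the pulse in $I_\omega$, every node in the middle half of $X_\omega$ satisfies
$$m\ge u-1=a_j+y\ge\tfrac78a_j+\mathcal G\mu.\tag{4.7}$$
There are at least $2\ell_j/(5h)$ such nodes. Their memory was zero at the start of the stage and can have changed only during $I_\omega$. Hence $|\mu|(X_\omega\times I_\omega)\ge a_j\ell_j/3$.

Lemma 2.2(a) now gives $\mathcal G\mu\ge\theta a_j|\omega|/3$ on $X_\omega\times I_\omega$. Inserting this into (4.7), we obtain
$$|\mu|(X_\omega\times I_\omega)\ge\tfrac2{15}\theta a_j|\omega|\ell_j.$$
The average of $|\omega|$ is $n/2$, so these masses add up to at least $\theta na_jL_j/15$. By Lemma 2.2(b),
$$y\ge\theta^2na_j/15-a_j/8\ge5a_j\quad\text{on }B_{j-1}\times I_*.$$
At the center of the last pulse, this gives $m\ge-a_j+5a_j=2a_{j-1}$ on $B_{j-1}$. The next stage is blocked.

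This completes the induction. In every stage, $u\ge-a_j/8\ge-\frac12$ and $m\le\frac12$. Hence the run also satisfies (2.1). ∎

**Theorem 4.4 (Divergence).** *Let $\kappa>0$ and $\mathcal F=\kappa\mathcal S$. For the data $u^0\in C_c^\infty(0,1)$ and $f\in C^\infty([0,1]^2)$ in (4.1), let $u_K$ be the exact run with $h=\tau=1/K$. There is $\varepsilon_*>0$ such that*
$$\|u_{2K}-u_K\|_{L^1((0,1)^2)}\ge\varepsilon_*$$
*for all sufficiently large $K=2^\nu$.*

*Proof.* By Lemma 4.1, Proposition 4.3 applies and stage $J=\nu^2$ is active. Thus stage $j_0+1$ is active for one parity of $\nu$ and blocked for the other.

Let $D=B_{j_0}\times I_*$, where $I_*$ is the final window of stage $j_0+1$, and put $a=a_{j_0+1}$. At the grid points of $D$, one of the two runs satisfies $u-U\ge5a$, and the other satisfies $u-U\le a/4$. The rectangle $D$ and the smooth function $U$ do not depend on $K$. The claim follows with $\varepsilon_*=a|D|$. ∎

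## 5 Exponential Amplification of a Single Residual

By Proposition 4.3, a change of $2a_J$ in the memory on $B_J$ reverses the outcome. We now produce this change from an exponentially small residual. To do so, we repeat a doubling cycle whose length in time steps is bounded independently of $K$.

### 5.1 Realization of Prescribed Differences

Apart from a support and a size restriction, the sign condition (3.4) is the only constraint on the difference of two histories.

**Lemma 5.1.** *Let $(v^k,p^k)$ satisfy (3.4), with $v^0=p^0=0$. Suppose that $p$ is supported in $Q$ and that $|v-p|\le1$. Define*
$$m^k=\sum_{l\le k}(\delta p^l)^-,\qquad u^k=\zeta+m^k-(v^k-p^k)^+,$$
$$\tilde m^k=\sum_{l\le k}(\delta p^l)^+,\qquad\tilde u^k=\zeta+\tilde m^k-(v^k-p^k)^-.$$
*Then both pairs satisfy (2.1), and $\tilde u-u=v$, $\tilde m-m=p$.*

*Proof.* We have $|u-m|\le1$ and $\delta m\ge0$. If $\delta m^k>0$ at a node, then the node lies in $Q$, and $v^k\le p^k$ there by (3.4). Hence $u^k-m^k=1$ at this node. These properties imply (2.1). The second pair is treated in the same way, and the two identities follow by subtraction. ∎

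### 5.2 The Doubling Cycle

**Lemma 5.2.** *There is $\gamma=\gamma(\kappa)>0$ with the following property. For all large $\nu$, there are grid functions $(v^k,p^k)_{0\le k\le k_0}$ that satisfy (3.4) and $v^0=p^0=0$, and such that:*

(a) *$\mathsf Av^k-\mathsf Mv^{k-1}=\kappa\,\delta p^k$ for $k\ge2$, while $v^1=p^1\le0$ and $\|(\mathsf A-\kappa I)v^1\|\le e^{-\gamma K}$.*

(b) *The function $p$ is supported in $B_{J+1}\cup B_J$ and is constant in time for $t\ge\frac38$. On $B_J$ it changes once, from $0$ to $2a_J$.*

(c) *$\max_k\|v^k\|+\sum_k\|\delta p^k\|\le CKa_J$ and $\|v^{k_0}\|\le a_J/16$.*

*For $\kappa\le1$, one can take $\gamma\ge e^{-C_2/\kappa}$ with an absolute constant $C_2$.*

*Proof.* *Parameters.* Put
$$n'=\lceil48/\theta\rceil,\qquad W=8+(6bC_0)^2.$$
Let $\ell$ be the least positive even multiple of $h$ with $\ell^2\ge k_*\tau$, and let $L=2^{n'}\ell$. For large $\nu$ we have $\ell^2\le2k_*\tau$ and $L\le L_{J+1}$. Choose a half-open interval $B\subset B_{J+1}$ of length $L$. In a schedule of depth $n'$ on $B$, each cell contains $\ell/(2h)$ nodes of even index and equally many of odd index. Each window contains a grid time.

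Let $N$ be the largest even integer with $(N+1)WL^2\le\frac18$. Define
$$d=\frac{12a_JL_{J+1}}{\theta L},\qquad d_i=2^{i-N-1}d\quad(1\le i\le N+1).$$
Set $v^1=p^1=-d_1$ at the even nodes of $B$, and $v^1=p^1=0$ elsewhere. This satisfies (3.4) for $k=1$. We prescribe the later increments of $p$ and define $v$ by the equation in (a). For $k\ge2$, the contribution of $v^1$ is the potential of the source $\kappa^{-1}\mathsf Mv^1$ placed at step $2$. This source has mass at most $bd_1L/(2\kappa)$.

*One cycle.* Cycle $i$, for $1\le i\le N$, starts at time $iWL^2$. We describe it for odd $i$. For even $i$, reverse all signs and interchange the even and odd nodes.

At the start, $p=-d_i$ at the even nodes of $B$ and $0\le p\le2d_i$ at its odd nodes. We make two passes, using the schedules of depth $n'$ that start at $iWL^2$ and at $iWL^2+4L^2$.

1. In the first pass, choose one grid time in each $I_\omega$. At that time, increase $p$ by $d_i/4$ at the even nodes of $X_\omega$. If $|\omega|\ge n'/2$, also raise $p$ to $2d_i$ at its odd nodes.
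2. In the second pass, choose one grid time in each $I_{\bar\omega}$. At that time, increase $p$ by $d_i/4$ at the even nodes of $X_\omega$. If $|\omega|<n'/2$, also raise $p$ to $2d_i$ at its odd nodes.

Afterwards, $p=d_{i+1}$ at the odd nodes and $p=-d_i/2$ at the even nodes. This is the required starting state for cycle $i+1$. The increments in cycle $i$ are nonnegative and have mass at most $2d_iL$.

We verify (3.4). All sources that precede cycle $i$ are at least $(W-8)L^2$ old. By (2.5), their contribution to $v$ has modulus at most
$$\frac{C_0}{\sqrt{W-8}}\Big(\frac{bd_1}2+2\kappa\sum_{i'<i}d_{i'}\Big)\le\frac{3bC_0d_i}{\sqrt{W-8}}=\frac{d_i}2.$$
The current cycle contributes a nonnegative potential. At the even nodes of $B$ we therefore have $v\ge-d_i/2\ge p$ throughout the cycle.

In each pass, the even nodes of each cell release mass $d_i\ell/8$. Whenever an odd node is raised, Lemma 2.2(a) gives
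$$v\ge\theta\,\frac{d_i}8\,\frac{n'}2-\frac{d_i}2\ge2d_i=p.$$
Thus (3.4) holds.

*Transfer to $B_J$.* All cycles end by $t=\frac18$. Since $N$ is even, $p=-d$ at the even nodes of $B$. By (2.5), the sources introduced so far contribute at most $CdL$ in modulus for $t\ge\frac14$. For large $\nu$, this is less than both $d/2$ and $a_J$.

At $t=\frac14$, increase $p$ by $d/2$ at the even nodes of $B$. This respects (3.4) and releases mass $dL/4$. Apply Lemma 2.2(b) to a schedule of depth $1$ on $B_{J+1}$ starting at $\frac14$. During its final window,
$$v\ge\frac{\theta dL}{4L_{J+1}}-a_J=2a_J\quad\text{on }B_J.$$
At one grid time in this window, raise $p$ from $0$ to $2a_J$ on $B_J$. This again respects (3.4). Keep $p$ constant afterwards. This proves (b).

*Sizes.* The total mass of all sources is at most $Ca_JL_J$. Since $t_{k_0}\ge\frac12$, (2.5) gives $\|v^{k_0}\|\le Ca_JL_J\le a_J/16$ for large $\nu$. Each cycle changes $p$ at $2^{n'+1}$ steps, so
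$$\sum_k\|\delta p^k\|\le Cd+2a_J\le CKa_J.$$
Together with (2.4), this proves (c).

Finally, $(1+4K)d\le CK^22^{-\nu^2}\le1$ for large $\nu$. Therefore
$$\|(\mathsf A-\kappa I)v^1\|\le(1+4K)d_1\le2^{-N},\qquad N\ge\frac K{16k_*W4^{n'}}-3.$$
Thus (a) holds with $\gamma=(32k_*W4^{n'})^{-1}$. For $\kappa\le1$, the numbers $k_*$, $W$ and $\kappa n'$ are bounded by absolute constants, which gives the last claim. ∎

### 5.3 The Lower Bound and the Critical Rate

**Theorem 5.3 (Necessary tolerances).** *Let $\kappa>0$ and $\mathcal F=\kappa\mathcal S$. Take $u^0$, $f$ and $\varepsilon_*$ from Theorem 4.4 and $\gamma$ from Lemma 5.2. For all large $K=2^\nu$, there are source terms $f_K$, with $f_K\to f$ in $C^\infty([0,1]^2)$, that have the following property. For the data $(u^0,f_K)$, there is a run $\tilde u$ with*
$$\tilde u^1=u^0,\qquad\|r^1\|\le e^{-\gamma K},\qquad r^k=0\quad(k\ge2),$$
*whose distance from the exact run $u$ satisfies $\|\tilde u-u\|_{L^1((0,1)^2)}\ge\varepsilon_*$.*

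*Proof.* For $k<k_0$, apply Lemma 5.1 to the pair from Lemma 5.2. This is allowed because $Ka_J\to0$. Since $v^1=p^1\le0$, we get $\tilde u^1=\zeta=u^0$.

At step $k_0$, keep both memories unchanged and set
$$u^{k_0}=U^{k_0},\qquad\tilde u^{k_0}=U^{k_0}+v^{k_0}.$$
We have $g^{k_0}=-\Lambda\alpha(t_{k_0})\le-a_J$. By (4.2), both new values lie in $[-\frac12,1]$, while both memories lie in $[0,\frac12]$. Hence (2.1) also holds at $k_0$.

For $1\le k\le k_0$, define the load correction
$$F^k=\mathsf Au^k-\mathsf Mu^{k-1}-\kappa\,\delta m^k-\Pi^kf.$$
At these steps $\|u^k-U^k\|\le CKa_J$. Since $\|\mathsf A\|\le CK$, the definition of $\rho^k$ and (4.4) give $\|F^k\|\le CK^2a_J$.

Choose $\phi\in C_c^\infty(0,1)$ with $\int\phi(s)\,ds=1$ and $\int s\phi(s)\,ds=0$. Set
$$f_K(x,t)=f(x,t)+\frac1\tau\sum_{k=1}^{k_0}\sum_{i=1}^{K-1}F^k(x_i)\,\phi\Big(\frac{x-x_i}h\Big)\phi\Big(\frac{t-t_{k-1}}\tau\Big).$$
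Then $\Pi^kf_K=\Pi^kf+F^k$ for $k\le k_0$, and $\Pi^kf_K=\Pi^kf$ for $k>k_0$. For every $l$,
$$\|f_K-f\|_{C^l}=O\big(K^{l+3}2^{-\nu^2}\big)\longrightarrow0.$$

By construction, $u$ is exact for $f_K$ up to step $k_0$. By Lemma 5.2(a), the only residual of $\tilde u$ is $r^1=(\mathsf A-\kappa I)v^1$. Continue both runs exactly.

Both runs satisfy the hypotheses of Proposition 4.3. On $B_J$ we have $m^{k_0}=0$ and $\tilde m^{k_0}=2a_J$. Stage $J$ is therefore active for $u$ and blocked for $\tilde u$, and the runs are in opposite states in every later stage. As in Theorem 4.4, their distance in $L^1(D)$ is at least $\varepsilon_*$. ∎

Call a rate $\gamma>0$ *sufficient* if the maximum-norm distance between $e^{-\gamma K}$-runs and exact runs tends to zero as $K\to\infty$, uniformly over the data. Let $\gamma_*(\kappa)$ be the infimum of the sufficient rates for $\kappa\mathcal S$.

**Corollary 5.4.** *For the scheme (2.2) with $h=\tau=1/K$ and every $\kappa>0$,*
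$$0<\gamma_*(\kappa)\le\log(1+4\kappa).$$
*For $0<\kappa\le\lambda_0/2$,*
$$e^{-C_2/\kappa}\le\gamma_*(\kappa)\le e^{-c_1/(2\kappa)}.$$

*Proof.* The lower bounds follow from Theorem 5.3. The upper bounds follow from Theorem 3.1 with $\lambda=2\kappa$. ∎

## 6 Conclusions

The structural assumptions of [13] guarantee that every time step can be solved by a globally convergent Newton method. They do not guarantee convergence of the resulting trajectory, even with smooth data and exact solves. Nor do they permit a tolerance that is polynomial in the step size, if the exact discrete trajectory is to be followed uniformly over the data. For the stop in one dimension with $h=\tau$, an exponentially small tolerance is necessary and sufficient, and the critical rate is $\exp(-\Theta(1/\kappa))$ for weak hysteresis. These statements do not depend on the choice of nonlinear solver.

The examples are worst-case constructions and require very fine grids. By (3.2), a weak stop produces errors of at most $2eK\eta$ as long as $K\le e^{c_1/(2\kappa)}$. The stop is also not a Preisach operator with nonnegative density, so the lower bounds do not apply to the eddy-current benchmark of [13].

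We do not know whether $\kappa\log\gamma_*(\kappa)$ has a limit as $\kappa\to0$. It also remains open how small the tolerance must be for one fixed smooth source term, since the source in Theorem 5.3 depends on $K$.

## Appendix A Estimates for the Linear Scheme

*Proof of Lemma 2.1.* For $|\xi|\le\pi$, put
$$s=4\sin^2(\xi/2),\qquad q=\frac{Ks}{b-s/6}.$$
Then $cK\xi^2\le q\le CK\xi^2$ and $|q'|\le CK|\xi|$. In this appendix, all constants depend only on $\bar b$. The vector $\sin(l\pi x)$ is an eigenvector of $R$ with eigenvalue $(1+q_l)^{-1}$, where the subscript means evaluation at $\xi=l\pi h$. Thus
$$G^k(x,y)=2\sum_{l=1}^{K-1}\frac{(1+q_l)^{-k-1}}{b-s_l/6}\sin(l\pi x)\sin(l\pi y).$$
Write $t=t_k$. Since $kq_l\ge ctl^2$, the coefficients are at most $C/(1+tl^2)$. Summation proves (a).

For (b), compare with the continuous kernel
$$G(t,x,y)=\frac2b\sum_{l\ge1}e^{-\pi^2l^2t/b}\sin(l\pi x)\sin(l\pi y).$$
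Fix $Z\ge1$. In both sums, the terms with $tl^2>Z$ contribute at most $C(Zt)^{-1/2}$. There are at most $(Z/t)^{1/2}$ other terms. For these, $\xi^2\le\pi^2Z/k$ and $kq_l=\pi^2tl^2(1+O(\xi^2))/b$. The differences of their coefficients therefore tend uniformly to zero as $k\to\infty$.

It follows that $t^{1/2}|G^k-G|\to0$ as $k\to\infty$, uniformly in $K\ge k$, $b$, $x$ and $y$. For $x,y\in Q$ and $t\le1$, the method of images gives
$$G(t,x,y)=(4\pi bt)^{-1/2}e^{-b|x-y|^2/(4t)}+O(1).$$
Choosing $t_*$ small and $k_*$ large proves (b).

For (c), the case $k=1$ follows from (2.4). Let $k\ge2$. On odd periodic extensions of grid functions, $R^{k-1}-R^k$ acts by convolution with the Fourier coefficients $\hat H_l$ of $H(\xi)=q(1+q)^{-k}$. Put $P=(kK)^{1/2}$. The inequality $(1+q)^k\ge(1+kq/2)^2$ gives
$$|H(\xi)|\le\frac C{k(1+P^2\xi^2)},\qquad|H'(\xi)|\le\frac{CP^2|\xi|}{k(1+P^2\xi^2)}.$$
Hence $P^2\|H\|_{L^2}^2+\|H'\|_{L^2}^2\le CP/k^2$. By the Cauchy–Schwarz inequality and Parseval's identity,
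$$\sum_l|\hat H_l|\le\Big(\sum_l\frac1{P^2+l^2}\Big)^{1/2}\Big(\sum_l(P^2+l^2)|\hat H_l|^2\Big)^{1/2}\le\frac Ck.$$
This proves (c). ∎
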